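# A Short Proof of the Barrier-Function Conditions for Robust Safety in Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sufficient conditions for robust safety and uniform robust safety due to Maghenem, Ghanbarpour, and Saoud. The setting is theirs: a differential inclusion whose right-hand side is upper semicontinuous with nonempty, compact, and convex images. All the infinitesimal conditions are reduced to one inequality between the gradients and the velocities that occur in a small ball. A single formula then gives a Lipschitz robustness margin. No covering lemma, selection theorem, or previously known invariance theorem is used. For semicontinuous barrier functions, the proof needs the right-hand side to be continuous, where the original result needs it to be locally Lipschitz.

## 1 Introduction

Let a system be modeled by the differential inclusion

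$$\Sigma:\quad \dot x\in F(x),\qquad x\in\mathbb R^n. \tag{1}$$

It is safe when no solution leads from an initial set $X_o$ to an unsafe set $X_u$. A standard certificate is a barrier function $B$, whose zero-sublevel set $K$ separates the two sets and traps the solutions [1]. Robust safety asks for more: for some continuous $\epsilon:\mathbb R^n\to\mathbb R_{>0}$, safety must persist for

$$\Sigma_\epsilon:\quad \dot x\in F(x)+\epsilon(x)\mathbb B,\qquad x\in\mathbb R^n, \tag{2}$$

where $\mathbb B$ is the closed unit ball.

For differential equations with a bounded safety region, robustness is related in [2, 3] to strict decrease of $B$ on $\partial K$. Maghenem, Ghanbarpour, and Saoud [4, Theorems 1 and 2] give sufficient conditions that cover inclusions, unbounded regions, and nonsmooth $B$. Their margin is built from marginal functions, a Whitney decomposition of $\partial K$, and two applications of Michael's selection theorem. Invariance is then imported from [5] for Lipschitz $B$, and from the strong monotonicity theorem in [6] for semicontinuous $B$. Maghenem and Karaki [7, Theorem 1] prove the Lipschitz case again, for a stronger notion of robustness. They also decompose $\partial K$, insert a continuous function below a semicontinuous one, and finish with an external barrier theorem. The converse problem is treated in [8].

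In this paper, we prove both theorems of [4] in full. The idea is to compare every gradient of $B$ in a small ball with every velocity in that ball. The gradient can then be held fixed while the velocity is integrated, so $B$ is never differentiated along a solution. This has three consequences. First, one four-line invariance argument serves smooth, Lipschitz, and semicontinuous barrier functions. Second, the margin is read directly from the radii of the balls, which need not form a locally finite family. Finally, in the semicontinuous cases, continuity of $F$ replaces local Lipschitz continuity, and the hypothesis $\operatorname{cl}(K)\cap X_u=\emptyset$ is not needed.

The individual tools are classical. Lemma 2 is a special case of the nonsmooth mean value theorems of Lebourg [9], Zagrodny [10], and Clarke and Ledyaev [11]. We prove it from scratch, by the quadratic penalization customary in that theory. Formula (5) is a Lipschitz envelope of Pasch–Hausdorff type [12, Chapter 9], familiar also from the construction of Lebesgue numbers. State-dependent inflations of $F$ are standard in stability theory [13]. For the conditions that involve no derivative (C11 and C21–C23), we keep the short arguments of [4].

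Sections 2 and 3 fix the definitions. Section 4 proves the two theorems, and Section 5 gives two limiting examples. The three elementary lemmas that we use are proved in the Appendix.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The boundary and closure of a set $S$ are $\partial S$ and $\operatorname{cl}(S)$, and $U(S)$ stands for some open set containing $S$. For a set-valued map $D$, we put $D(S):=\bigcup_{x\in S}D(x)$.

## 2 Preliminaries

### 2.1 Set-Valued Maps

Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty compact images. It is *upper semicontinuous* if, for each $x$ and $\delta>0$, we have $F(z)\subset F(x)+\delta\mathbb B$ for all $z$ near $x$. It is *continuous* if, in addition, $F(x)\subset F(z)+\delta\mathbb B$ for all $z$ near $x$. Locally Lipschitz maps are continuous.

### 2.2 Tools from Nonsmooth Analysis

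For a lower semicontinuous $B:\mathbb R^n\to\mathbb R$, the *proximal subdifferential* $\partial_PB(x)$ consists of the vectors $\zeta$ such that, for some $k\ge0$,

$$B(x+u)\ge B(x)+\langle\zeta,u\rangle-k|u|^2\qquad\text{for all small }u. \tag{3}$$

This is equivalent to the definition by normals to the epigraph used in [4]; see [6, Chapter 1].

For a locally Lipschitz $B$, the *Clarke generalized gradient* $\partial_CB(x)$ is the convex hull of the limits of $\nabla B(x_i)$ along points of differentiability $x_i\to x$. We need only its basic properties [6, Chapter 2]: it is upper semicontinuous with nonempty compact images, it contains $\partial_PB$, and it equals $\{\nabla B\}$ when $B$ is continuously differentiable.

### 2.3 Differential Inclusions

A *solution* to $\Sigma$ is a locally absolutely continuous map $\phi$, defined on an interval $[0,T]$ or $[0,T)$, such that $\dot\phi(t)\in F(\phi(t))$ almost everywhere. A set is *forward invariant* if every solution that starts in it stays in it. The standing hypothesis of [4] is the following.

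**Assumption 1.** $F$ is upper semicontinuous with nonempty, compact, and convex images.

## 3 Safety and Robust-Safety Notions

Throughout, $X_o$ and $X_u$ are fixed disjoint subsets of $\mathbb R^n$, and all notions refer to this pair.

**Definition 1 (Safety notions).** $\Sigma$ is *safe* if no solution starting in $X_o$ meets $X_u$. It is *robustly safe* if $\Sigma_\epsilon$ is safe for some continuous $\epsilon:\mathbb R^n\to\mathbb R_{>0}$, called a *margin*. It is *uniformly robustly safe* if it has a constant margin.

**Definition 2 (Barrier function candidate).** A function $B:\mathbb R^n\to\mathbb R$ is a *barrier function candidate* if $B\le0$ on $X_o$ and $B>0$ on $X_u$.

For such a function, let

$$K:=\{x\in\mathbb R^n:B(x)\le0\}.$$

This set contains $X_o$ and misses $X_u$. Hence, $\epsilon$ is a margin whenever $K$ is forward invariant for $\Sigma_\epsilon$.

## 4 Main Results

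To treat all regularity classes together, we call $D$ a *gradient map* of $B$ in each of the following cases:

- $B$ is locally Lipschitz and $D=\partial_CB$;
- $B$ is lower semicontinuous and $D=\partial_PB$;
- $B$ is upper semicontinuous and $D=-\partial_P(-B)$.

Given $D$ and $r>0$, we call an open ball $V$ *$r$-inward* if

$$\langle\zeta,\eta\rangle\le-r|\zeta|\qquad\forall\zeta\in D(V),\quad\forall\eta\in F(V). \tag{4}$$

Here, $\zeta$ and $\eta$ may come from different points of $V$.

**Proposition 1.** *Let $D$ be a gradient map of $B$, and let $\epsilon:\mathbb R^n\to\mathbb R_{>0}$ be continuous. If each $x\in\partial K$ lies in an $r$-inward ball for some $r>\epsilon(x)$, then $K$ is forward invariant for $\Sigma_\epsilon$.*

*Proof.* Given $x\in\partial K$ and such a ball $V$, the set $W:=\{z\in V:\epsilon(z)<r\}$ is a neighborhood of $x$. Let $\phi:[0,T]\to W$ solve $\Sigma_\epsilon$. For each fixed $\zeta\in D(V)$, (4) gives

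$$\langle\zeta,\phi(T)-\phi(0)\rangle=\int_0^T\langle\zeta,\dot\phi(t)\rangle\,dt\le\int_0^T\big(\epsilon(\phi(t))-r\big)|\zeta|\,dt\le0.$$

By the mean value property (Lemma 2), $B(\phi(T))\le B(\phi(0))$. Thus, no solution leaves $K$ while staying in $W$. Since invariance is a local property (Lemma 1), the claim follows. ∎

We now prove [4, Theorem 1].

**Theorem 1.** *Let Assumption 1 hold, and let $B$ be a barrier function candidate. Each of the following conditions implies that $\Sigma$ is robustly safe.*

- **C11.** *$K$ is forward invariant for $\Sigma_\epsilon$, for some continuous $\epsilon:\mathbb R^n\to\mathbb R_{>0}$.*
- **C12.** *$B$ is locally Lipschitz, and $\langle\zeta,\eta\rangle<0$ for all $x\in\partial K$, $\zeta\in\partial_CB(x)$, and $\eta\in F(x)$.*
- **C13.** *$B$ is continuously differentiable, and $\langle\nabla B(x),\eta\rangle<0$ for all $x\in\partial K$ and $\eta\in F(x)$.*

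*Proof.* C11 suffices by Section 3, and C13 is a special case of C12. Assume C12, and take $D=\partial_CB$.

Each $y\in\mathbb R^n$ is the center of an open ball $V_y$, of some radius $r_y\in(0,1]$, that either misses $\partial K$ or is $r_y$-inward. For $y\notin\partial K$, this holds because $\partial K$ is closed. For $y\in\partial K$, compactness gives $r>0$ such that $\langle\zeta,\eta\rangle<-r|\zeta|$ on $\partial_CB(y)\times F(y)$. By upper semicontinuity (Lemma 3), any sufficiently small $r_y\le r$ will do.

Define

$$\epsilon(x):=\tfrac12\sup_{y\in\mathbb R^n}\big(r_y-|x-y|\big). \tag{5}$$

Then $0<r_x/2\le\epsilon(x)\le1/2$. As a finite-valued supremum of $\frac12$-Lipschitz functions, $\epsilon$ is $\frac12$-Lipschitz.

Let $x\in\partial K$. The supremum in (5) exceeds $\epsilon(x)$, so some $y$ satisfies

$$|x-y|+\epsilon(x)<r_y. \tag{6}$$

The ball $V_y$ contains $x\in\partial K$, so it is $r_y$-inward, and $r_y>\epsilon(x)$. Proposition 1 now gives C11. ∎

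**Remark 1.** The margin (5) also makes $K$ forward invariant for $\dot x\in\operatorname{co}F(x+\epsilon(x)\mathbb B)+\epsilon(x)\mathbb B$, where $\operatorname{co}$ is the convex hull. Indeed, by (6), the set $W:=\{z:|z-y|+\epsilon(z)<r_y\}$ is a neighborhood of $x$ on which $z+\epsilon(z)\mathbb B\subset V_y$. Since (4) extends to $\eta\in\operatorname{co}F(V_y)$, the proof of Proposition 1 applies with this $W$. This recovers the strong robust safety proved in [7] under C12 or C13.

The next statement contains [4, Theorem 2]. There, C26 and C27 require $F$ to be locally Lipschitz, and C27 also requires $\operatorname{cl}(K)\cap X_u=\emptyset$.

In C24 and C25, it is part of the hypothesis that the quotients are defined, that is, that the gradients are nonzero. In C26 and C27, zero subgradients are permitted and are left out of the infimum. An empty infimum equals $+\infty$.

**Theorem 2.** *Let Assumption 1 hold, and let $B$ be a barrier function candidate. Each of the following conditions implies that $\Sigma$ is uniformly robustly safe.*

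- **C21.** *$K$ is forward invariant for $\Sigma_\epsilon$, for some constant $\epsilon>0$.*
- **C22.** *C11 holds and $\partial K$ is bounded.*
- **C23.** *$\Sigma$ is robustly safe, and $\mathbb R^n\setminus X_u$ or $\mathbb R^n\setminus X_o$ is bounded.*
- **C24.** *$B$ is continuously differentiable and*
$$c:=\inf\left\{\frac{\langle\nabla B(x),-\eta\rangle}{|\nabla B(x)|}:x\in\partial K,\ \eta\in F(x)\right\}>0.$$
- **C25.** *$B$ is locally Lipschitz and*
$$c:=\inf\left\{\frac{\langle\zeta,-\eta\rangle}{|\zeta|}:x\in\partial K,\ \zeta\in\partial_CB(x),\ \eta\in F(x)\right\}>0.$$
- **C26.** *$B$ is lower semicontinuous, $F$ is continuous, and*
$$c:=\inf\left\{\frac{\langle\zeta,-\eta\rangle}{|\zeta|}:x\in U(\partial K),\ \zeta\in\partial_PB(x),\ \eta\in F(x)\right\}>0.$$
- **C27.** *$B$ is upper semicontinuous, $F$ is continuous, and*
$$c:=\inf\left\{\frac{\langle\zeta,\eta\rangle}{|\zeta|}:x\in U(\partial K),\ \zeta\in\partial_P(-B)(x),\ \eta\in F(x)\right\}>0.$$

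*Under any of C24–C27, every constant $\epsilon\in(0,c)$ is a margin.*

*Proof.* C21 suffices by Section 3.

Under C22 or C23, there are a continuous $\epsilon>0$ and a set $S$ with bounded boundary such that $X_o\subset S\subset\mathbb R^n\setminus X_u$ and $S$ is forward invariant for $\Sigma_\epsilon$. For C22, take $S:=K$. For C23, take a margin $\epsilon$ and let $S$ be the set reachable from $X_o$ under $\Sigma_\epsilon$; then $S$ or its complement is bounded. As $\partial S$ is compact, there is a constant $\epsilon^*>0$ such that the open set $W:=\{z:\epsilon(z)>\epsilon^*\}$ contains $\partial S$. Solutions to $\Sigma_{\epsilon^*}$ that stay in $W$ also solve $\Sigma_\epsilon$, so they cannot leave $S$. By Lemma 1, $\epsilon^*$ is a margin.

For the remaining conditions, fix constants $0<\epsilon<r<c$ and a point $x\in\partial K$. By Proposition 1, it is enough to find an $r$-inward ball around $x$.

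Under C24 or C25, Lemma 3 provides one.

Under C26 or C27, take $D=\partial_PB$ or $D=-\partial_P(-B)$, respectively, and choose $\delta>0$ with $r+\delta<c$. Both conditions give

$$\langle\zeta,\eta\rangle\le-(r+\delta)|\zeta|\qquad\forall z\in U(\partial K),\ \zeta\in D(z),\ \eta\in F(z).$$

By continuity of $F$, there is an open ball $V\subset U(\partial K)$ around $x$ such that

$$F(V)\subset F(x)+\tfrac\delta2\mathbb B\subset F(z)+\delta\mathbb B\qquad\forall z\in V.$$

Hence, for $z\in V$, $\zeta\in D(z)$, and $\eta\in F(V)$, we have $\langle\zeta,\eta\rangle\le-(r+\delta)|\zeta|+\delta|\zeta|=-r|\zeta|$. This is (4). ∎

## 5 Examples

In both examples, $X_o:=K$ and $X_u:=\mathbb R^n\setminus K$.

**Example 1 (The value $c$ need not be a margin).** Let $n=1$, $B(x):=x$, and $F(x):=\{-1+2\sqrt{|x|}\}$. Then C24 and C25 hold with $c=1$. However, $\phi(t):=t^2$ solves $\Sigma_1$ and leaves $K$. Thus, the interval $(0,c)$ in Theorem 2 cannot in general be enlarged.

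**Example 2 (Continuity of $F$ cannot be omitted).** Let $n=2$, and let $F(x):=\{(-1,0)\}$ if $x_2\ne0$ and $F(x):=[-1,1]\times\{0\}$ if $x_2=0$. Assumption 1 holds. For $B(x):=x_1-|x_2|$, the set $\partial_PB(x)$ is empty if $x_2=0$, and equals $\{(1,-\operatorname{sign}x_2)\}$ otherwise. The infimum in C26 is therefore $1/\sqrt2$. Yet the solution $\phi(t):=(t,0)$ leaves $K$, so $\Sigma$ is not even safe. The choice $B(x):=x_1+|x_2|$ gives the same conclusion for C27.

## 6 Conclusion

Each infinitesimal condition in the two theorems of [4] places every point of $\partial K$ in an inward ball. Within such a ball, one integration and a mean value inequality keep the solutions in $K$. The margin is then given by (5) in the state-dependent case, and by any positive constant below $c$ in the uniform case. It would be interesting to adapt the argument to hybrid inclusions.

## Appendix

**Lemma 1 (Invariance is local).** *Consider any differential inclusion of the form (1) and any set $S\subset\mathbb R^n$. Suppose that each $x\in\partial S$ has a neighborhood $W$ such that no solution $\phi:[0,T]\to W$ satisfies $\phi(0)\in S$ and $\phi(T)\notin S$. Then $S$ is forward invariant.*

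*Proof.* Suppose that a solution satisfies $\phi(0)\in S$ and $\phi(T)\notin S$. Repeated bisection gives nested intervals $[s_i,t_i]$, shrinking to a time $\tau$, with $\phi(s_i)\in S$ and $\phi(t_i)\notin S$. Then $\phi(\tau)\in\partial S$. For large $i$, the arc $\phi([s_i,t_i])$ lies in the neighborhood $W$ of $\phi(\tau)$, a contradiction. ∎

**Lemma 2 (Mean value property).** *Let $D$ be a gradient map of $B$, let $V$ be an open ball, and let $a,b\in V$. If $\langle\zeta,b-a\rangle\le0$ for all $\zeta\in D(V)$, then $B(b)\le B(a)$.*

*Proof.* It suffices to treat lower semicontinuous $B$ with $D=\partial_PB$. The Lipschitz case follows because $\partial_PB\subset\partial_CB$. The upper semicontinuous case follows by passing to $-B$ and exchanging $a$ and $b$.

Put $d:=b-a$, and suppose that $B(b)>B(a)+\lambda$ for some $\lambda>0$. Choose $\delta>0$ such that the compact tube $[a,b]+\delta\mathbb B$ lies in $V$ and $B>B(a)+\lambda$ on $b+\delta\mathbb B$. Since $B$ is bounded below on the tube, there is $k>0$ such that $B+k\delta^2>B(a)+\lambda$ there.

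The lower semicontinuous function

$$G(t,w):=B(a+td+w)+k|w|^2-\lambda t$$

attains its minimum over $[0,1]\times\delta\mathbb B$. By the choice of $\delta$ and $k$, it exceeds $G(0,0)=B(a)$ wherever $t=1$ or $|w|=\delta$. So a minimizer $(t,w)$ has $t<1$ and $|w|<\delta$.

Let $z:=a+td+w\in V$ and $\zeta:=-2kw$. For small $u\in\mathbb R^n$ and small $s>0$,

$$\begin{aligned}
0&\le G(t,w+u)-G(t,w)=B(z+u)-B(z)-\langle\zeta,u\rangle+k|u|^2,\\
0&\le G(t+s,w-sd)-G(t,w)=s\big(\langle\zeta,d\rangle-\lambda\big)+ks^2|d|^2.
\end{aligned}$$

By (3), the first line says that $\zeta\in\partial_PB(z)$. Dividing the second by $s$ and letting $s\to0$ gives $\langle\zeta,d\rangle\ge\lambda>0$, contrary to the hypothesis. ∎

**Lemma 3 (From a point to a ball).** *Let Assumption 1 hold, let $B$ be locally Lipschitz, and let $r>0$. If $\langle\zeta,\eta\rangle<-r|\zeta|$ on $\partial_CB(x)\times F(x)$, then every sufficiently small open ball $V$ centered at $x$ is $r$-inward for $D=\partial_CB$.*

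*Proof.* The open set $\{(\zeta,\eta):\langle\zeta,\eta\rangle<-r|\zeta|\}$ contains the compact set $\partial_CB(x)\times F(x)$. It therefore contains $(\partial_CB(x)+\delta\mathbb B)\times(F(x)+\delta\mathbb B)$ for some $\delta>0$. By upper semicontinuity, this product contains $\partial_CB(V)\times F(V)$ once $V$ is small. ∎

## References

[1] S. Prajna, A. Jadbabaie, and G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[2] R. Wisniewski and C. Sloth, "Converse barrier certificate theorems," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[3] S. Ratschan, "Converse theorems for safety and barrier certificates," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[4] M. Maghenem, M. Ghanbarpour, and A. Saoud, "Sufficient conditions for robust safety in differential inclusions using barrier functions," arXiv:2208.10829, 2022.

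[5] M. Maghenem and R. G. Sanfelice, "Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions," *Automatica*, vol. 124, 2021; arXiv:1908.03980.

[6] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*. Springer, 1998.

[7] M. Maghenem and D. Karaki, "On a strong robust-safety notion for differential inclusions," *IEEE Trans. Automat. Control*, vol. 69, pp. 2237–2248, 2024; arXiv:2208.12520.

[8] M. Maghenem and M. Ghanbarpour, "A converse robust-safety theorem for differential inclusions," *ESAIM Control Optim. Calc. Var.*, vol. 31, art. 48, 2025.

[9] G. Lebourg, "Valeur moyenne pour gradient généralisé," *C. R. Acad. Sci. Paris*, vol. 281, 1975.

[10] D. Zagrodny, "Approximate mean value theorem for upper subderivatives," *Nonlinear Anal.*, vol. 12, 1988.

[11] F. H. Clarke and Yu. S. Ledyaev, "Mean value inequalities in Hilbert space," *Trans. Amer. Math. Soc.*, vol. 344, pp. 307–324, 1994.

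[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[13] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, vol. 149, pp. 69–114, 1998.
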